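# Every Simulator Has an Imitable Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in simulation can read privileged knowledge, such as friction or terrain, that a deployed policy must infer from its history. Existing guarantees for distilling this knowledge need the history to nearly determine it, or the teacher's use of it. We prove that, for knowledge that persists across episodes, this condition can always be arranged by compression. Every simulator with $n$ environments has, for every $k$, a deterministic label of its privileged knowledge with two properties. Given the label, no $k$-episode experiment can detect the remaining knowledge. Yet the label can be decoded from $k(\log n)^{2+o(1)}$ episodes. Hence a teacher that sees only the label matches every $k$-episode adaptation method, for all rewards at once, and a student can reproduce that teacher. We assume no observability, separation or mixing. The exponent $2$ is optimal, even for stochastic labels. In the example that shows this, a history representation that need not imitate a teacher requires only $O(k\log n)$ episodes.

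## 1 Introduction

Robot policies are commonly trained in a simulator with randomized physical parameters. These parameters are visible in training and hidden at deployment. The standard remedy has two stages: a teacher is trained on an encoding of the parameters, and a student learns to recover that encoding from its history [2]. This fails when the teacher relies on something the history does not reveal [3].

He et al. [1] propose to learn instead a compressed, sufficient representation of privileged knowledge from history, which they call the Historical Information Bottleneck (HIB). Their value bound contains a residual term, $\Delta_{\mathbb E}$, that better prediction need not remove. They observe that it is small in two cases: when the history almost determines the privileged knowledge, and when that knowledge is of no further use. Typical parameters fit neither case, since a history reveals them partly and noisily. This leaves a basic question open. *Is there always a compression of the privileged knowledge that is coarse enough to be recovered from history, and fine enough to contain everything a history-based method could use?*

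We show that there is, provided the student has a somewhat longer history than its competitors, and we determine how much longer. The paper makes three contributions. (i) We split the privileged knowledge of an arbitrary simulator into a decodable label and an undetectable remainder, with overhead $(\log n)^{2+o(1)}$. (ii) We show that this label is essentially canonical and gives an imitable, competitive teacher for every reward. For Markov dynamics, the teacher solves an ordinary fully observed MDP. (iii) We prove that the exponent $2$ cannot be lowered. This gives a quadratic separation in overhead between reward-independent representations with and without a teacher.

## 2 Related Work

**Sim-to-Real Transfer.** Guarantees for privileged distillation rest on asymptotic realizability of the teacher [4], a deterministic filter [5], or a small decodability error [6]. The last two allow a hidden state that changes along one trajectory. We treat a parameter that persists over repeated episodes, and in exchange need no such condition. Several methods train the teacher to be easier to imitate [7, 8, 9]. Our result shows that, in this setting, an imitable teacher that loses almost nothing against the best short-history method always exists.

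**Information Bottleneck for RL.** HIB applies the bottleneck principle [10] to the history. Peng et al. [11] apply it to the dynamics parameters. DREAM [12] compresses a task identifier and trains an exploration policy to recover the result, which is the architecture closest to ours. These bottlenecks are trained for a given reward. Ours is chosen by what can be observed, so it serves all rewards.

**Regularity and Replicability.** We refine a partition using entropy as a potential, as in Tao's treatment of the regularity lemma [13]. Decoding the same label on almost every run is an average-case relative of replicability [14]. From that literature we borrow frequency thresholds [14], rounding by correlated sampling [15], and sequential tests whose precision adapts to the margin [16]. Our lower bound follows the isoperimetric view of [16]. Superlinear costs in the logarithm of the class size are also known for replicable PAC learning [17, 18]. These works stabilize the answer to a specified problem. Here no problem is specified: one label must account for all adaptive experiments, at a cost linear in their length. The main new step is Lemma 1, which charges the cost of stabilizing a split to the entropy that the split extracts.

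## 3 Preliminaries

**Definition 1 (Simulator).** A simulator consists of a set $\Theta$ of $n$ privileged parameters, a prior $\mu$ of full support, and an episodic environment for each $\theta\in\Theta$. The environments share finite sets of local states and actions, and a horizon $T$. Their dynamics are arbitrary and may involve further hidden state, which is reset in each episode. A local policy $\pi$ may use the local history of its episode, and produces an episode with law $P^\pi_\theta$.

The real parameter is drawn once from $\mu$ and then stays fixed. Fix any set $\Pi$ of local policies allowed for data collection, such as all policies, the safe ones, or a single one. A *$k$-episode probe* $A$ runs at most $k$ episodes, choosing each policy in $\Pi$ from the earlier episodes. Its history $H$ has law $P^A_\theta$. If the probe is randomized, $H$ includes its seed.

A *label* is a function $g$ on $\Theta$. We write $\mu_z$ for $\mu$ conditioned on $g(\theta)=z$.

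**Definition 2 (Decodable and Sufficient Labels).** A label $g$ is *$(K,\delta)$-decodable* if some $K$-episode probe and history encoder $f$ satisfy $\Pr[f(H)\ne g(\theta)]\le\delta$. It is *$(k,\epsilon)$-sufficient* if, for every value $z$ and every $k$-episode probe $A$,
$$
\mathbb E_{\theta,\theta'\sim\mu_z}\,\mathrm{TV}\big(P^A_\theta,P^A_{\theta'}\big)\le\epsilon ,
\tag{1}
$$
where $\theta$ and $\theta'$ are independent.

The probe in (1) may be designed with knowledge of $z$. By conditioning on the seed, it is enough to check deterministic probes.

A *task* is a set of decisions $b$ with payoffs $J(\theta,b)\in[0,1]$. In the main example, $b$ is a local policy and $J$ is its normalized return under a reward that may depend on $\theta$. Let $V_k$ be the best expected payoff of a decision made after a $k$-episode probe, where both are tailored to the task. Let $V^g$ be the best expected payoff of a *teacher*, whose decision depends only on $g(\theta)$.

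Entropy $\mathcal H$ and mutual information $I$ are in nats. We put $L=\max\{3,\log_2 n\}$. The letter $C$ denotes absolute constants that may change between occurrences.

## 4 Theoretical Analysis & Motivation

### 4.1 Decomposing Privileged Knowledge

Some compression is necessary. Suppose a hidden fair bit never affects the history. Guessing it pays $1$ if correct and $0$ otherwise, and abstaining pays $0.9$. A fully privileged teacher always guesses, so a student that copies it earns $1/2$.

In this example one can delete the bit. In general there is no evident part to delete, because indistinguishability within $k$ episodes is not transitive. Two easily distinguished environments may be joined by a chain of nearly identical ones. A sufficient label must cut such chains, and each cut creates decoding errors. The main theorem says that the cuts can always be placed well.

**Theorem 1 (Privilege decomposition).** *For every simulator and every $\epsilon\in(0,1/2]$ there are labels $g_1,g_2,\dots$, each refining the previous one, with the following property. For all $k\ge1$ and $\delta\in(0,1/2]$, the label $g_k$ is $(k,\epsilon)$-sufficient and $(K,\delta)$-decodable with*
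$$
K\le k\,R_k^2\;e^{C\sqrt{\ln L}}\;\frac{\ln(1/(\epsilon\delta))}{\epsilon^{12}\delta^2},
\qquad R_k=\mathcal H(g_k(\theta))\le\ln n .
\tag{2}
$$
*Moreover, the decoded representation $Z=f(H)$ satisfies*
$$
I(H;Z)\le R_k+\delta\ln\frac{10}{\delta},
\qquad
I(H;Z)-I(Z;\theta)\le\delta\ln\frac{10}{\delta}.
\tag{3}
$$

Appendix A.3 contains the proof. For fixed $\epsilon$ and $\delta$, (2) gives $K\le k(\log n)^{2+o(1)}$. The bound does not involve the horizon or the numbers of states and actions.

The two mutual informations in (3) are the two terms of the HIB objective. Every representation has $I(Z;\theta)\le I(H;Z)$. Ours nearly attains equality, so almost everything it keeps from the history is privileged knowledge.

Continuous parameters can be handled by rounding. If rounding $\theta$ to one of $n$ points changes each episode law by at most $\eta$ in TV, then $\epsilon$ grows by at most $2k\eta$ and $\delta$ by at most $K\eta$. A bounded Lipschitz family in dimension $d$ has $\ln n=O(d\ln(1/\eta))$, so both corrections can be made small.

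The longer history is needed even for the first bound in (3). A short history can require exponentially more bits.

**Proposition 1 (Short histories need not compress).** *For every even $n$ there are a simulator and a task with $V_1=1$ such that every stochastic encoding $Z$ of a one-episode history that achieves payoff at least $3/4$ has $I(H;Z)\ge n/16$.*

We prove this in Appendix A.6.

### 4.2 Value Discrepancy of the Bottlenecked Teacher

**Theorem 2 (Imitable teacher).** *Let $g_k$, $K$ and $f$ be as in Theorem 1.*

*(a) For every task,*
$$
V_k-\epsilon\;\le\;V^{g_k}\;\le\;V_K+\delta .
\tag{4}
$$
*For any teacher, substituting $f(H)$ for $g_k(\theta)$ changes its decision with probability at most $\delta$.*

*(b) Every $(k,\delta')$-decodable label equals a function of $g_k$ outside prior mass $\epsilon+\delta'$. Conversely, $g_k$ equals a function of any $(K,\epsilon')$-sufficient label outside prior mass $\epsilon'+\delta$.*

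*(c) Suppose each environment is an MDP on the local state $s^l$, the set $\Pi$ contains all local policies, and $k\ge T^2/\epsilon^2$. Then each label value $z$ has a transition kernel $\tilde p_z$ with the following property. For any reward $r(s^l,\theta,a)\in[0,1/T]$, let $\pi_z$ be an optimal Markov policy for $\tilde p_z$ and the reward averaged over $\mu_z$. The teacher $\pi_{g_k(\theta)}$ has expected return at least $V_k-49\epsilon$. The student $\pi_{f(H)}$ has expected return at least $V_k-49\epsilon-\delta$.*

The proof is in Appendix A.4. The benchmark in (4) is the best method that has only a history to work from. Unlike the oracle benchmark of [1], it leaves no term like $\Delta_{\mathbb E}$.

Part (b) says that, up to the gap between $k$ and $K$, the label is both the largest decodable label and the smallest sufficient one. Part (c) recovers the usual two-stage pipeline, with a memoryless teacher. The label, the probe, the encoder and the kernels are all fixed before the reward is chosen.

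### 4.3 The Cost of Having a Teacher

For the lower bound we allow stochastic labels $G\sim g(\cdot\mid\theta)$ with finitely many values, and define $V^g$ by letting the decision depend on $G$. We ask the student only to match the label's distribution.

**Theorem 3 (Quadratic overhead is necessary).** *There are absolute constants $c,\delta_0,d_0>0$ such that, for all $k\ge1$, integers $d\ge d_0$ and $0<\delta\le\delta_0$, some simulator with $2^d\le n\le(d/\delta)^d$ has both of the following properties.*

*(a) The history of one fixed $kd$-episode probe suffices to attain $V_k$ on every task.*

*(b) Let a stochastic label satisfy $V^g\ge V_k-1/320$ on every task. If a $K$-episode probe and a stochastic encoder $f$ satisfy*
$$
\mathbb E\,\mathrm{TV}\big(g(\cdot\mid\theta),f(\cdot\mid H)\big)\le\delta,
$$
*then $K\ge c\,k\,d^2/\delta^2$.*

The proof is in Appendix A.5. For fixed $\delta$ we have $d=(\log n)^{1-o(1)}$. Thus the exponents of $k$, $\log n$ and $1/\delta$ in Theorem 1 are all optimal.

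The theorem also gives one precise sense in which single-stage representations are more economical, as advocated in [1]. Serving all tasks from the history costs a factor $d$ in this example. Requiring the representation to imitate an encoding of the privileged knowledge raises the factor to order $d^2$, for every encoding and every adaptive probe.

## 5 Methodology

### 5.1 Splitting One Cell

Suppose some probe violates (1) on a cell. We want to split the cell in a way the student can follow. A single split may extract a fraction of a bit or nearly $\log n$ bits. The next lemma makes the square root of its decoding cost proportional to the amount extracted.

**Lemma 1 (Splitting).** *Put $Q=\epsilon^{-6}e^{C\sqrt{\ln L}}$ with $C$ large enough. Let $\nu$ be a distribution on $\Theta$, and let $A$ be a deterministic probe with $\mathbb E_{\theta,\theta'\sim\nu}\mathrm{TV}(P^A_\theta,P^A_{\theta'})>\epsilon$. There are a map $\psi$ and a weight $w\ge1$ on the support of $\nu$ such that:*

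1. *The entropy of $\psi(\theta)$ under $\nu$ satisfies $\mathcal H_\nu(\psi)\ge1/Q$.*
2. *For all $t>0$, $\;\nu(w>t)\le16\,Q\,\mathcal H_\nu(\psi)/t$.*
3. *For each $\eta\in(0,1/2)$ there is a procedure that repeats $A$ and has the following guarantee. Under every $\theta$ in the support, with probability at least $1-\eta$, it returns $\psi(\theta)$ within $Cw(\theta)^2\ln(8w(\theta)/\eta)$ repetitions.*

The proof, in Appendix A.2, represents each environment by the unit vector $\sqrt{P^A_\theta}$. We choose a scale at which the quantization entropy of these vectors grows slowly, and estimate the vector robustly at that scale.

Estimating the vector more accurately could be expensive, since it may have much more entropy at finer scales. We therefore round the *expectation of the estimator*. Averaging recovers this expectation at a dimension-free rate, and it stays close enough to the true vector to give a split of large entropy.

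### 5.2 The Label Tree and the History Encoder

We build a tree of subsets of $\Theta$, with root $\Theta$. For a node $S$, let $\mu_S$ be the conditioned prior. Let $\kappa(S)$ be the least number of episodes of a deterministic probe that violates (1) under $\mu_S$.

If there is no such probe, then $\kappa(S)=\infty$ and $S$ is a leaf. Otherwise we apply Lemma 1 to $\mu_S$ and a shortest such probe, and obtain $\psi_S$ and $w_S$. The children of $S$ are the level sets of $\psi_S$. Each split has positive entropy, so the tree is finite.

The label $g_k(\theta)$ is the first node $S$ on the path of $\theta$ with $\kappa(S)>k$. The student starts at the root and uses the procedure of Lemma 1 to choose a child at each node. It outputs the first node it reaches with $\kappa(S)>k$. If it would exceed $K$ episodes, it outputs "abort", and any subsequent decision is arbitrary.

## 6 Conclusion and Limitation

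Persistent privileged knowledge always splits into a part that history determines and a part that no shorter history can detect. The worst-case ratio of the two history lengths is $(\log n)^{2+o(1)}$. Decodability can therefore be obtained by choosing what the teacher sees.

The construction concerns real episodes, and we do not claim that it is computationally efficient. Its errors are averaged over the prior, and the real environment is assumed to belong to the simulator. We have not optimized the power of $\epsilon$, and do not know whether the factor $e^{C\sqrt{\ln L}}$ is needed.

Some ability to repeat observations is essential. Suppose a fair bit is seen once, flipped with probability $1/4$, and never seen again. Then the constant label has sufficiency error $1/4$ and the identity label has decoding error $1/4$. Extending the theorem to slowly drifting parameters remains open.

## A Theorems and Proofs

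### A.1 Standard Tools

Norms are Euclidean. For distributions $P,P'$ on a finite set, $\mathrm{TV}(P,P')\le\|\sqrt P-\sqrt{P'}\|\le\sqrt2$. We use three published results.

**Robust estimation [19].** There is an absolute constant $C_0$ with the following property. For any distributions $P_1,\dots,P_m$ with $m\ge2$, and any $N\ge1$, there is an estimator $\hat P\in\{P_1,\dots,P_m\}$ such that, given $N$ independent samples from an arbitrary $P$,
$$
\mathbb E\big\|\sqrt{\hat P}-\sqrt P\big\|^2\le C_0\Big(\min_j\big\|\sqrt{P_j}-\sqrt P\big\|^2+\frac{\ln m}{N}\Big).
$$

**Correlated sampling [20].** On a finite set there is a map $q\mapsto\mathsf{CS}_\omega(q)$, with a random seed $\omega$, such that for all distributions $q,q'$,
$$
\mathsf{CS}_\omega(q)\sim q,\qquad \Pr[\mathsf{CS}_\omega(q)\ne\mathsf{CS}_\omega(q')]\le2\,\mathrm{TV}(q,q').
$$

**Uniform frequencies [21].** Given $m$ independent samples on a finite set, all empirical frequencies are within $t$ of the true probabilities, except with probability $2e^{-mt^2/2}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality at accuracy $t/2$.

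### A.2 Proof of Lemma 1

Let $\theta\sim\nu$ and $x_\theta=\sqrt{P^A_\theta}$. Define
$$
C_1=\big(3+2\sqrt{2C_0}+2\sqrt6\big)^2,\qquad B=C_1+10,\qquad \ell=\lceil\sqrt{\ln L}\,\rceil .
$$

**Step 1: choosing a scale.** A *codebook* is a finite set of nonnegative unit vectors. Its *distortion* is $\mathbb E\min_c\|x_\theta-c\|^2$. Let $\mathcal N(D)$ be the least size of a codebook with distortion at most $D$. Clearly $\mathcal N(D)\le n$.

For any vector $c$, the hypothesis and Jensen's inequality give
$$
\mathbb E\|x_\theta-c\|^2\ge\tfrac12\mathbb E\|x_\theta-x_{\theta'}\|^2>\epsilon^2/2 .
$$
Put $D_j=B^{-j}\epsilon^2/2$ for $0\le j\le\ell$. Then $\ln2\le\ln\mathcal N(D_j)\le\ln n$ for each $j$, so the $\ell$ successive ratios of these logarithms have product at most $L$. Hence some $D=D_j$ with $j\ge1$ satisfies
$$
\rho:=\ln\mathcal N(D)\le L^{1/\ell}\ln\mathcal N(BD).
\tag{5}
$$
Fix a codebook $\mathcal C$ of size $e^\rho$ and distortion at most $D$. Let $c_\theta$ be a codeword nearest to $x_\theta$.

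**Step 2: a statistic with an accurate mean.** Apply robust estimation to the distributions whose square roots form $\mathcal C$, using $N_0=\lceil\rho/D\rceil$ repetitions of $A$. This gives $\hat x\in\mathcal C$ with $\mathbb E\|\hat x-x_\theta\|^2\le2C_0D$.

Let $u_\theta=\mathbb E[\hat x\mid\theta]$. Let $\bar x$ be the average of $M=\lceil\rho/D^3\rceil$ copies of $\hat x$, independent given $\theta$. By Jensen's inequality and $\|\hat x\|=1$,
$$
\mathbb E\|u_\theta-x_\theta\|^2\le2C_0D,\qquad \mathbb E\|\bar x-u_\theta\|\le M^{-1/2}.
\tag{6}
$$
Since $\rho/D\ge1$, computing $\bar x$ takes $N=N_0M\le4\rho^2/D^4$ repetitions.

**Step 3: stable rounding.** Put $\sigma^2=D/\rho$. For a vector $u$, let $q_u$ be the law of the codeword nearest to $u+\sigma\xi$, where $\xi$ is a standard Gaussian vector. Data processing and Pinsker's inequality give
$$
\mathrm{TV}(q_u,q_{u'})\le\|u-u'\|/(2\sigma).
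\tag{7}
$$

Let $c$ be the codeword nearest to $u_\theta+\sigma\xi$. Comparing it with $c_\theta$ gives
$$
\|c-c_\theta\|^2\le2\langle u_\theta-c_\theta+\sigma\xi,\;c-c_\theta\rangle .
$$
Therefore $\|c-c_\theta\|\le2\|u_\theta-c_\theta\|+2\sigma\Gamma$, where
$$
\Gamma=\max_{c'\in\mathcal C\setminus\{c_\theta\}}\frac{|\langle\xi,c'-c_\theta\rangle|}{\|c'-c_\theta\|}.
$$
A standard normal variable $\zeta$ has $\mathbb Ee^{\zeta^2/4}=\sqrt2$, so $\mathbb E\Gamma^2\le4\ln(\sqrt2\,|\mathcal C|)\le6\rho$. By the triangle inequality,
$$
\|c-x_\theta\|\le3\|c_\theta-x_\theta\|+2\|u_\theta-x_\theta\|+2\sigma\Gamma .
$$
Minkowski's inequality and (6) now give $\mathbb E\|c-x_\theta\|^2\le C_1D$.

With an independent seed $\omega$, define $\phi(\theta)=\mathsf{CS}_\omega(q_{u_\theta})$ and $Y=\mathsf{CS}_\omega(q_{\bar x})$. By (6) and (7),
$$
\Pr[Y\ne\phi(\theta)]\le\frac1{\sigma\sqrt M}\le D .
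$$
We can thus fix one value of $\omega$ for which
$$
\mathbb E\|\phi(\theta)-x_\theta\|^2+8\Pr[Y\ne\phi(\theta)]\le(C_1+8)D .
\tag{8}
$$
From now on $Y$ is a fixed function of $N$ repetitions of $A$.

**Step 4: choosing a threshold.** Let $p(\theta)=\max_y\Pr[Y=y\mid\theta]$. We claim that some $\tau\in[1/2,3/4]$ satisfies
$$
\nu\big(|p(\theta)-\tau|<t\big)\le16t\qquad\text{for all }t>0 .
\tag{9}
$$
Otherwise every point of $[1/2,3/4]$ is the center of an open interval $U$ with $\nu(p\in U)>8|U|$. Take a minimal finite subcover. No real number lies in three of its intervals. Hence $2\ge\sum\nu(p\in U)>8\sum|U|\ge2$, a contradiction.

Define $\psi(\theta)$ to be the unique $y$ with $\Pr[Y=y\mid\theta]>\tau$ if there is one, and $\bot$ otherwise. Put
$$
\Delta(\theta)=|p(\theta)-\tau|,\qquad w(\theta)=\sqrt N/\Delta(\theta).
$$
By (9), $\Delta>0$ on the support of $\nu$. Also $\Delta<1$, so $w\ge1$.

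**Step 5: the split has large entropy.** If $\psi(\theta)\ne\phi(\theta)$, then $\Pr[Y\ne\phi(\theta)\mid\theta]\ge1/4$. Thus $\nu(\psi\ne\phi)\le4\Pr[Y\ne\phi(\theta)]$.

Represent each value of $\psi$ by itself, and $\bot$ by an arbitrary codeword. Squared distances are at most $2$, so by (8) the mean squared distance from $x_\theta$ to its representative is at most $(C_1+8)D$.

Write $h=\mathcal H_\nu(\psi)$. By Markov's inequality, the values of $\psi$ with probability below $e^{-h/D}$ have total probability at most $D<1$. There are at most $e^{h/D}$ other values. Their representatives form a codebook with distortion at most $(C_1+8)D+2D=BD$. With (5), this gives
$$
h\ge D\ln\mathcal N(BD)\ge D\rho\,L^{-1/\ell}.
$$
Since $D\ge B^{-\ell}\epsilon^2/2$,
$$
1\le\sqrt N\le\frac{2\rho}{D^2}\le\frac{2L^{1/\ell}}{D^3}\,h\le16\,\epsilon^{-6}B^{3\ell}L^{1/\ell}\,h\le Qh .
\tag{10}
$$
This proves item 1. Item 2 follows from (9) and (10), because $w>t$ means $\Delta<\sqrt N/t$.

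**Step 6: decoding.** At stage $i=1,2,\dots$, draw $\lceil2\cdot4^i\ln(2^{i+1}/\eta)\rceil$ fresh copies of $Y$. Let $\hat p$ be the largest empirical frequency, and stop if $|\hat p-\tau|>2^{-i}$. On stopping, return the most frequent value if $\hat p>\tau$, and $\bot$ otherwise.

With probability at least $1-\sum_i\eta2^{-i}=1-\eta$, all frequencies at every stage $i$ are accurate to $2^{-i}$. On this event any returned value equals $\psi(\theta)$. The procedure also stops no later than the first $i$ with $2^{-i}<\Delta/2$, and that $i$ has $2^i\le4/\Delta$.

Summing over stages, it uses at most $C\Delta^{-2}\ln(8/(\Delta\eta))$ copies of $Y$. Each copy costs $N$ repetitions, and $1/\Delta\le w$. This proves item 3. ∎

### A.3 Proof of Theorem 1

Use the tree of Section 5.2. The labels are nested by construction. Each cell of $g_k$ has $\kappa>k$, so $g_k$ is $(k,\epsilon)$-sufficient.

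Write $R=R_k$. If $R=0$, the label is constant and there is nothing more to prove. Otherwise let $\mathcal I$ be the set of nodes strictly above the cells of $g_k$. The chain rule for entropy gives
$$
\sum_{S\in\mathcal I}\mu(S)\,\mathcal H_{\mu_S}(\psi_S)=R .
$$
Items 1 and 2 of Lemma 1 therefore imply, for all $t>0$,
$$
\sum_{S\in\mathcal I}\mu(S)\le QR,\qquad
\sum_{S\in\mathcal I}\mu(S)\,\mu_S(w_S>t)\le\frac{16QR}{t}.
\tag{11}
$$

**Cost along a path.** Let $W(\theta)=\sum_{S\in\mathcal I,\,S\ni\theta}w_S(\theta)^2$ and $t_0=64QR/\delta$. By (11),
$$
\mathbb E\sum_{S\in\mathcal I,\,S\ni\theta}\min\{w_S(\theta),t_0\}^2\le\int_0^{t_0}2t\cdot\frac{16QR}{t}\,dt=32QR\,t_0 .
$$
If $W>t_0^2$, this truncated sum is at least $t_0^2$. Markov's inequality gives $\Pr[W>t_0^2]\le\delta/2$.

**Errors along a path.** Run each node's procedure with $\eta=\delta/(2QL^2)$. For the analysis, generate independent data for all nodes in advance. By (11), the probability that the guarantee of item 3 fails at some node on the true path is at most $\eta QR\le\delta/(2L)$.

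If no guarantee fails, the student follows the true path. If also $W\le t_0^2$, it finishes within
$$
K=\big\lfloor Ck\,t_0^2\ln(8t_0/\eta)\big\rfloor
$$
episodes, since each repetition uses at most $k$. So it outputs $g_k(\theta)$ with probability at least $1-\delta$. Substituting $Q$, $t_0$ and $\eta$ gives (2), because constants and a factor $\ln L$ are absorbed in $e^{C\sqrt{\ln L}}$.

**Information.** Let $E$ record whether $Z$ is correct, "abort", or a wrong cell. A wrong cell has probability at most $\delta/(2L)$. Hence
$$
\mathcal H(Z\mid g_k(\theta))\le\mathcal H(E)+\frac{\delta}{2L}\ln n\le\delta\ln\frac e\delta+\delta\ln2+\frac\delta2\le\delta\ln\frac{10}\delta .
$$
As $Z$ is a function of $H$, we have $I(H;Z)=\mathcal H(Z)\le R+\mathcal H(Z\mid g_k(\theta))$. Also
$$
I(H;Z)-I(Z;\theta)=\mathcal H(Z\mid\theta)\le\mathcal H(Z\mid g_k(\theta)).
$$
This proves (3). ∎

### A.4 Proof of Theorem 2

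**(a)** Take a $k$-episode probe $A$ and a decision rule $b(H)$. A teacher that knows $z$ can draw $\theta'\sim\mu_z$, simulate $H'\sim P^A_{\theta'}$, and decide $b(H')$. By (1), this changes the expected payoff by at most $\epsilon$. Randomization does not increase the teacher's optimal value, so $V^{g_k}\ge V_k-\epsilon$. The other claims follow from $\Pr[f(H)\ne g_k(\theta)]\le\delta$.

**(b)** Suppose $g$ is $(j,\delta')$-decodable and $g'$ is $(j,\epsilon')$-sufficient. The task of guessing $g(\theta)$ has $V_j\ge1-\delta'$. The argument of (a) gives $V^{g'}\ge1-\delta'-\epsilon'$. Apply this once with $j=k$ and once with $j=K$.

**(c)** Fix $z$ and let $p_\theta$ be the transition kernel of environment $\theta$. Regard the initial distribution as a transition from a dummy state-action pair, so that an episode has $T$ transitions. At each state-action pair, choose a distribution $\tilde p$ that minimizes $\mathbb E_{\theta'\sim\mu_z}\mathrm{TV}(p_{\theta'},\tilde p)$. These choices define $\tilde p_z$.

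For any distribution $p$ and any set $F$ with $\mu_z(F)\ge3/4$,
$$
\mathrm{TV}(p,\tilde p)\le4\,\mathbb E_{\theta'}\big[\mathbf 1_F(\theta')\,\mathrm{TV}(p,p_{\theta'})\big].
\tag{12}
$$
To see this, note that $\mathrm{TV}(p_{\theta'},p)-\mathrm{TV}(p_{\theta'},\tilde p)$ has nonnegative mean. It is at most $2\mathrm{TV}(p_{\theta'},p)-\mathrm{TV}(p,\tilde p)$ on $F$, and at most $\mathrm{TV}(p,\tilde p)$ elsewhere.

Now fix a local policy $\pi$, and let
$$
F_\theta=\big\{\theta':\mathrm{TV}(P^\pi_\theta,P^\pi_{\theta'})\le2/\sqrt k\big\}.
$$
If $\theta'\notin F_\theta$, Hoeffding's inequality shows that $k$ repetitions of $\pi$ give laws at distance at least $1-2e^{-2}>1/2$. By (1), $\Pr[\theta'\notin F_\theta]\le2\epsilon$. Hence $\mu_z(F_\theta)\ge3/4$ for all $\theta$ outside a set of mass $8\epsilon$.

At each transition, the triangle inequality gives
$$
\mathbb E^\pi_\theta\,\mathrm{TV}\big(p_\theta(\cdot\mid s^l_t,a_t),p_{\theta'}(\cdot\mid s^l_t,a_t)\big)\le2\,\mathrm{TV}(P^\pi_\theta,P^\pi_{\theta'}).
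$$
Let $\tilde P^\pi$ be the episode law under $\tilde p_z$. When $\mu_z(F_\theta)\ge3/4$, coupling the transitions one at a time and applying (12) yields
$$
\mathrm{TV}(P^\pi_\theta,\tilde P^\pi)\le16T/\sqrt k\le16\epsilon .
$$
Thus $\mathbb E_{\theta\sim\mu_z}\mathrm{TV}(P^\pi_\theta,\tilde P^\pi)\le24\epsilon$ for every $\pi$.

Returns lie in $[0,1]$. So the value of every $\pi$ under $\tilde p_z$ and the averaged reward is within $24\epsilon$ of its true value under $\mu_z$. A finite-horizon MDP has a Markov policy that is optimal among all history-dependent policies. Therefore $\pi_z$ is $48\epsilon$-optimal under $\mu_z$, and (a) completes the proof. ∎

### A.5 Proof of Theorem 3

Put $\beta=1/160$, $\lambda=\beta^2/16$ and $m=\lfloor\lambda\beta d/(64\delta)\rfloor$. Take $\delta_0=\beta/64$. Take $d_0$ large enough that $m\ge2$ and $e^{-\lambda d}\le\beta/8$.

Let $\theta$ be uniform on $\{1,\dots,m\}^d$, and put $y_i=(2\theta_i-1-m)/m$. The $y_i$ are independent, lie in $[-1,1]$, and have mean $0$ and second moment at least $1/4$. In an episode, the agent chooses $i\in\{1,\dots,d\}$ and observes a sign with mean $y_i/(2\sqrt k)$.

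**(a)** Observe each coordinate $k$ times. Any $k$-episode probe can be replayed exactly from this record.

**(b)** Suppose for a contradiction that $K\le km^2/3$.

*The label predicts all coordinates.* Task $i$ has decisions $b\in\{\pm1\}$ and payoff $(1+by_i)/2$. Let $X$ be the sum of $k$ observations of coordinate $i$. Then $\mathbb E[y_iX]\ge\sqrt k/8$ and $\mathbb EX^2\le5k/4$. By Cauchy–Schwarz,
$$
\mathbb E\big|\mathbb E[y_i\mid X]\big|\ge\mathbb E\big[\mathbb E[y_i\mid X]^2\big]\ge\frac{\mathbb E[y_iX]^2}{\mathbb EX^2}\ge\frac1{80}.
$$
Hence $V_k\ge1/2+1/160$. By hypothesis, there are signs $b_i(G)$ with $\mathbb E[b_i(G)y_i]\ge\beta$.

Call $\theta$ *aligned* with $z$ if $\sum_ib_i(z)y_i\ge\beta d/2$. Then $\theta$ is aligned with $G$ with probability at least $\beta/2$. For each fixed $z$, Hoeffding's inequality bounds the prior mass of aligned parameters by $e^{-2\lambda d}$.

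*Many reliably decoded cells are small.* Correlated sampling gives functions $g_\omega(\theta)$ and $f_\omega(H)$ that disagree with probability at most $2\delta$. For fixed $\omega$, define the disjoint sets
$$
S_z=\big\{\theta:\ g_\omega(\theta)=z,\ \Pr[f_\omega(H)=z\mid\theta]\ge3/4\big\}.
$$
Let $e_\omega$ be the mass outside their union. Markov's inequality gives $\mathbb Ee_\omega\le8\delta$.

Call $S_z$ *small* if $\mu(S_z)\le e^{-\lambda d}$, and let $a_\omega$ be the total mass of the small sets. At most $e^{\lambda d}$ sets are not small, and their aligned parameters have total mass at most $e^{-\lambda d}$. Therefore
$$
\mathbb Ea_\omega\ge\beta/2-8\delta-e^{-\lambda d}\ge\beta/4 .
\tag{13}
$$

*Different cells cannot touch.* Suppose $\|\theta-\theta'\|_\infty\le1$. For every action, the two probabilities of observing $+1$ lie in $[1/4,3/4]$ and differ by at most $1/(2m\sqrt k)$. The KL divergence of one episode is thus at most $4/(3km^2)$. By the chain rule and Pinsker's inequality, the two history laws are within $\sqrt{2/9}<1/2$ in TV, however the probe adapts.

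So $\theta$ and $\theta'$ cannot lie in different sets $S_z$. It follows that the sets $S_z+\{0,1\}^d$ are disjoint subsets of $\{1,\dots,m+1\}^d$.

*Counting volume.* For nonempty $S_z$, put $t_z=\mu(S_z)^{-1/d}\ge1$. The Brunn–Minkowski inequality, applied to $S_z+[0,1]^d$ and $[0,1]^d$, gives
$$
\big|S_z+\{0,1\}^d\big|\ge\big(|S_z|^{1/d}+1\big)^d=\mu(S_z)(m+t_z)^d .
$$
Small sets have $t_z\ge1+\lambda$. Sum over $z$, divide by $(m+1)^d$, and use Bernoulli's inequality:
$$
1\ge\sum_z\mu(S_z)\Big(1+\frac{t_z-1}{m+1}\Big)^d\ge1-e_\omega+\frac{\lambda d}{m+1}\,a_\omega .
$$
Averaging over $\omega$ and using (13) gives $m+1\ge\lambda\beta d/(32\delta)\ge2m$. This is impossible for $m\ge2$. Hence $K>km^2/3\ge c\,k\,d^2/\delta^2$. ∎

### A.6 Proof of Proposition 1

Let $\mu$ be uniform. An episode displays a uniformly random set $H\subset\Theta$ of size $n/2$ that contains $\theta$. The task is to name a set of size $n/2$ containing $\theta$, so $V_1=1$.

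Let $b(Z)$ be the named set, and put $X=|b(Z)\cap H|$. Given $H$, the parameter is uniform on $H$ and independent of $Z$. A payoff of at least $3/4$ therefore means $\mathbb EX\ge3n/8$.

Under the product of the marginals of $H$ and $Z$, the variable $X$ is hypergeometric with mean $n/4$. Hoeffding's bound for sampling without replacement gives $\ln\mathbb E_{\otimes}e^{X-n/4}\le n/16$. The variational formula for KL divergence now yields
$$
I(H;Z)\ge\mathbb E[X-n/4]-\ln\mathbb E_{\otimes}e^{X-n/4}\ge\frac n8-\frac n{16}=\frac n{16}. \qquad ∎
$$
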